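# On the Gaussian analysis of grouped data: when frequencies can be traded for normal observations, and at what price

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must expected frequencies be before a table of counts may be treated as Gaussian? Consider $K$ independent Poisson frequencies whose means are unrestricted apart from lower bounds $m_k\ge c_k$, with the $c_k$ bounded away from zero. We construct explicit randomized transformations, free of the means, which turn the frequencies into independent $N(2\sqrt{m_k},1+\delta)$ variables, and $N(2\sqrt{m_k},1-\delta)$ variables into the frequencies. The error in total variation is at most $(2/\delta)\sum_k\exp(-2\delta^3m_k/3)$.

The error and $\delta$ can be sent to zero together, by these or any other transformations, if and only if $\sum_k e^{-tc_k}\to0$ for every $t>0$. For a common bound $c$, this means $c/\log K\to\infty$. The two models are then interchangeable in every decision problem with bounded loss, at the price of a vanishing fraction of the sample. Earlier bounds, which pay no such price, require $c/K\to\infty$. When $K\to\infty$ with $c\le\log K$, which includes the sparse regime, the frequencies can still be turned into absolute values of such normal variables, and the price is exactly one half of the sample.

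## 1. Introduction

Much of the analysis of grouped data rests on replacing frequencies by normal random variables. The replacement gives Pearson's statistic its $\chi^2$ distribution, and it motivates the square-root transformation (Anscombe, 1948). Advice on when it is safe has traditionally taken the form of a minimal expected frequency (Cochran, 1952). Such advice concerns one statistic under the null hypothesis. It does not say when the data as a whole may be regarded as Gaussian.

***Two regimes.*** Let $K$ be the number of bins and $T$ the expected sample size. In the classical regime, $K$ is fixed and $T\to\infty$. Algeri and Khmaladze (2024) study the sparse regime, where $T/K$ has a finite limit and the frequencies remain Poisson. They develop a theory of divisible statistics with estimated parameters for it, and they stress that this theory differs from the classical one. They also ask for extensions to regression with very many parameters.

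Their contrast raises two questions. Where, between the two regimes, does the Gaussian theory cease to apply? And how much is lost by insisting on it beyond that point?

***Normal approximation of the whole experiment.*** The natural language for these questions is Le Cam's (1964). One seeks a transformation of the data, not depending on the unknown means, whose output is close to Gaussian in total variation under the null hypothesis and all alternatives.

For multinomial cells of comparable probabilities, Carter (2002) bounded the error by a multiple of $K\log K/\sqrt T$, and Ouimet (2021) removed the logarithm. Brown et al. (2004) showed that twice the square root of a smoothed Poisson variable with mean $m$ is within squared Hellinger distance $O(1/m)$ of $N(2\sqrt m,1)$. With about $c$ expected events per bin, all these bounds need $c/K\to\infty$.

One can go further by assuming that the means vary smoothly (Nussbaum, 1996), but the smoothness cannot be dropped (Brown and Zhang, 1998; Ray and Schmidt-Hieber, 2018). Particular problems behave much better. In the detection of sparse signals, for instance, Poisson and normal data have the same detection boundary once $c/\log K\to\infty$ (Arias-Castro and Wang, 2015).

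***Giving up a small part of the sample.*** This article shows that the logarithmic threshold governs the whole experiment, provided that the normal variance may be $1\pm\delta$ with $\delta\to0$. This amounts to changing the sample size by a factor $1+o(1)$.

Section 3 gives transformations whose error per bin is exponentially small in $\delta^3m$. Section 4 shows that this exponent is best possible up to a factor of order $\log(1/\delta)$. Section 5 deduces a necessary and sufficient condition for unrestricted means: *any fixed fraction of the sample must leave no bin empty, with probability tending to one*. For a multinomial table with comparable cells, this allows $K=o(T/\log T)$ in place of $K=o(\sqrt T)$. Section 6 finds the exact price in the sparse regime, and Section 7 returns to goodness-of-fit.

***Sources of the method.*** Solving for a signed kernel and keeping its positive part is the strategy of Lou, Bresler and Pananjady (2024), who apply it to Laplace, Erlang and uniform location models. Teh and Polyanskiy (2023) compare Poisson and Gaussian mixtures in one dimension by complex analysis; they bound distances between mixtures rather than transform data. Our lower bound uses a stability version of Marcinkiewicz's (1939) theorem, proved below; see Eremenko and Fryntov (2021) for a result of the same kind. The idea of accumulating small differences in risk over many bins goes back to Brown and Zhang (1998).

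## 2. Modeling framework

In the experiment $\mathcal P$ we observe independent Poisson frequencies $\nu_1,\dots,\nu_K$ with means $m_1,\dots,m_K$. We write $p(n\mid m)=e^{-m}m^n/n!$. In the experiment $\mathcal G_v$ we observe independent variables
$$Y_k\sim N(2\sqrt{m_k},v),\qquad k=1,\dots,K,$$
and in $|\mathcal G_v|$ only their absolute values. Dividing by $\sqrt v$ shows that $\mathcal G_v$ is the unit-variance experiment with the sample size divided by $v$.

The vector of means ranges over a set $\mathcal M$ such that
$$\prod_{k=1}^K[c_k,2c_k]\ \subseteq\ \mathcal M\ \subseteq\ \prod_{k=1}^K[c_k,\infty).\tag{1}$$
Upper bounds are proved for the larger set and lower bounds for the smaller one. The $c_k$ may depend on $K$. In all limit statements, $K\to\infty$ and $c_k\ge c_0$ for a fixed $c_0>0$.

**Definition 1.** The *deficiency* of $\mathcal E=(E_m)$ with respect to $\mathcal F=(F_m)$ is
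$$d(\mathcal E,\mathcal F)=\inf_Q\ \sup_{m\in\mathcal M}\ \mathrm{TV}(QE_m,F_m).$$
Here $Q$ runs over Markov kernels, that is, randomized transformations not depending on $m$, and $\mathrm{TV}$ is the largest difference between the probabilities of an event. For $0\le\delta<1$, put
$$D^+(\delta)=d(\mathcal P,\mathcal G_{1+\delta}),\qquad D^-(\delta)=d(\mathcal G_{1-\delta},\mathcal P).$$

Both $D^+$ and $D^-$ are non-increasing in $\delta$, because normal noise can always be added.

For any loss with values in $[0,1]$, a procedure in $\mathcal F$ can be imitated in $\mathcal E$ with a change in risk no larger than the error of the kernel. In particular, the Bayes risk in $\mathcal E$ exceeds that in $\mathcal F$ by at most $d(\mathcal E,\mathcal F)$.

We also use the converse, Le Cam's randomization criterion (Le Cam, 1964; Torgersen, 1991). For dominated experiments on Polish spaces, $d(\mathcal E,\mathcal F)$ is the supremum of these excesses over finitely supported priors, finite sets of actions and losses in $[0,1]$.

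## 3. An explicit passage between frequencies and normal observations

The density of $|N(2\sqrt m,v)|$ is
$$f_{m,v}(y)=\sqrt{\frac2{\pi v}}\,\exp\Bigl(-\frac{y^2+4m}{2v}\Bigr)\cosh\frac{2\sqrt m\,y}{v},\qquad y\ge0.\tag{2}$$
It is an entire function of $m$, so it can be expanded in Poisson probabilities. The coefficients are not positive when $v<2$. We show that for $v>1$ their negative part is exponentially small.

Fix $0<\delta<1$ and set
$$\beta=\frac{1-\delta}{1+\delta},\qquad \kappa=\log\frac1\beta-2\delta,\qquad \gamma(\delta)=1-e^{-\kappa}=1-\frac{1-\delta}{1+\delta}\,e^{2\delta}.$$
The derivative of $\kappa$ in $\delta$ is $2\delta^2/(1-\delta^2)$, which exceeds that of $-\log(1-2\delta^3/3)$. Hence
$$\tfrac23\delta^3\le\gamma(\delta)<1,\qquad\text{and}\qquad\gamma(\delta)\to1\ \text{ as }\ \delta\to1.\tag{3}$$

Let $H_j$ be the Hermite polynomials, with generating function $e^{2xt-t^2}$. Writing $x=y/\sqrt{1-\delta^2}$, define
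$$q_n(y)=\sqrt{\frac2{\pi(1+\delta)}}\ \frac{n!\,\beta^n}{(2n)!}\,H_{2n}(x)\,e^{-(1-\delta)x^2/2},$$
$$r_n(y)=\sqrt{\frac2{1+\delta}}\ \frac{\beta^n}{4^n\,n!}\,H_{2n}(x)\,e^{-(1-\delta)x^2/2}.$$
Superscripts $\pm$ on these functions denote positive and negative parts. The two transformations are as follows.

- $Q_\delta$: given a frequency $n$, draw $Y\ge0$ with density proportional to $q_n^+$.
- $R_\delta$: given a real number $y$, draw a frequency $n$ with probability proportional to $r_n^+(y)$.

**Proposition 1.** *For every $m\ge0$ and $0<\delta<1$, each of the distances*
$$\mathrm{TV}\bigl(Q_\delta\mathrm{Poi}(m),\,N(2\sqrt m,1+\delta)\bigr),\qquad \mathrm{TV}\bigl(R_\delta N(2\sqrt m,1-\delta),\,\mathrm{Poi}(m)\bigr)$$
*is at most $(2/\delta)e^{-\gamma(\delta)m}$. The same holds with $|N|$ in place of $N$. When the transformations are applied independently in each bin, the error for the whole table is at most*
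$$\frac2\delta\sum_{k=1}^Ke^{-\gamma(\delta)m_k}.\tag{4}$$

*Proof.* We use two classical generating functions (Szegő, 1975, Ch. 5). The second is that of the Laguerre polynomials of index $-1/2$, and holds for $|s|<1$:
$$\sum_n\frac{H_{2n}(x)\,t^{2n}}{(2n)!}=e^{-t^2}\cosh 2xt,\qquad\sum_n\frac{H_{2n}(x)\,s^n}{4^n\,n!}=\frac{1}{\sqrt{1+s}}\exp\frac{sx^2}{1+s}.\tag{5}$$
We also use
$$|H_j(x)|\le(2^jj!)^{1/2}e^{x^2/2},\qquad\qquad H_{2n}(x)>0\ \text{ if }\ x^2\ge4n.\tag{6}$$
The first inequality holds for all real $x$ (Indritz, 1961). For the second, the zeros of $H_j$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i/2}$, $1\le i<j$. They are therefore smaller than $\sqrt{2j}$ in modulus.

Finally, for $Y\sim N(2\sqrt m,v)$ and $\lambda\ge0$,
$$Ee^{-\lambda Y^2}=(1+2\lambda v)^{-1/2}\exp\Bigl(-\frac{4\lambda m}{1+2\lambda v}\Bigr).\tag{7}$$

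*From frequencies to normal observations.* Take $t=\sqrt{\beta m}$ in (5). Since $1+\beta=2/(1+\delta)$ and $x\sqrt\beta=y/(1+\delta)$, we obtain
$$\sum_np(n\mid m)\,q_n(y)=f_{m,1+\delta}(y).\tag{8}$$
This series can be integrated term by term, because $\sum_j|H_j(x)|t^j/j!\le e^{t^2+2|x|t}$. Comparing powers of $m$ gives $\int_0^\infty q_n=1$ for every $n$.

Let $e_n=\int_0^\infty q_n^-$. The density $q_n^+/(1+e_n)$ is within $2e_n$ of $q_n$ in $L_1$. By (8), the output of $Q_\delta$ is within total variation $\sum_np(n\mid m)e_n$ of $f_{m,1+\delta}$.

Put $b_n=2^nn!/\sqrt{(2n)!}$. The usual bounds on the central binomial coefficient give $1\le b_n^2\le2\sqrt n$ for $n\ge1$. We have $e_0=0$, and for $n\ge1$, by (6),
$$e_n\le\sqrt{\frac2\pi}\,b_n\beta^n\int_0^{2\sqrt n}e^{\delta x^2/2}\,dx\le\sqrt{\frac2\pi}\,b_n\beta^n\,\frac{e^{2\delta n}}{\delta\sqrt n}\le\frac{2}{\sqrt\pi\,\delta}\,e^{-\kappa n}.$$
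The middle step uses $x^2/2\le x\sqrt n$. Averaging over $n$ gives the error bound $2e^{-\gamma m}/(\sqrt\pi\,\delta)$.

Replacing $|N|$ by $N$ adds at most the probability of a negative value, which is at most $e^{-m}/2$. Since $2/\sqrt\pi+1/2<2$, the first claim follows.

*From normal observations to frequencies.* For $0\le s\le1$, the second identity in (5) gives
$$\sum_ns^nr_n(y)=\sqrt{\frac{1+\beta}{1+\beta s}}\ e^{-\lambda y^2},\qquad\lambda=\frac{1-s}{2(1+\delta)(1+\beta s)}.\tag{9}$$
In particular, $\sum_nr_n(y)=1$. By (6),
$$\sum_nr_n^-(y)\le\sqrt{\frac2{1+\delta}}\ e^{\delta x^2/2}\sum_{n>x^2/4}\frac{\beta^n}{b_n}\le\sqrt{\frac2{1+\delta}}\ \frac{e^{-\kappa x^2/4}}{1-\beta}\le\frac{e^{-\kappa y^2/4}}\delta.\tag{10}$$
Thus $\sum_n|r_n|$ is bounded, and we may take expectations in (9) term by term.

Let $Y\sim N(2\sqrt m,v)$ with $v=1-\delta$. Then $1+2\lambda v=(1+\beta)/(1+\beta s)$, and (7) yields $\sum_ns^nEr_n(Y)=e^{-m(1-s)}$. Hence $Er_n(Y)=p(n\mid m)$.

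As before, the error caused by passing to the normalized positive part is at most $E\sum_nr_n^-(Y)$. By (10) and (7), this is at most
$$\frac1\delta\exp\Bigl(-\frac{\kappa m}{1+\kappa/2}\Bigr)\le\frac{e^{-\gamma m}}\delta,$$
because $e^{-\kappa}\ge(1-\kappa/2)/(1+\kappa/2)$. The functions $r_n$ are even, so $|Y|$ serves as well as $Y$.

The bound (4) follows since total variation is subadditive over products. $\square$

The transformations depend on nothing but $\delta$. They use no pilot estimate, no upper bound on the means and no relation between different bins.

## 4. On the impossibility of much better transformations

### 4.1 One bin

The third power of $\delta$ has a simple source. Suppose that a transformation were exact. Then the difference between its standardized input and output would have variance $\delta$, a third cumulant of order $m^{-1/2}$, and negligible higher cumulants. But no distribution has a cubic cumulant generating function. The next lemma makes this quantitative. Throughout, $C,C_1,C_2,\dots$ are absolute positive constants.

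**Lemma 1.** *Let $\psi$ be entire, real on the real line, and such that*
$$|\psi(z)-z^2/2-z^3/12|\le|z|^2/36\qquad\text{for }|z|\le12.\tag{11}$$
*Let $N\ge1$ and $0<\rho\le1$. Suppose that $G(z)=\int e^{zw}\sigma(dw)$, for a positive measure $\sigma$ on $\mathbb R$, satisfies $|G(z)-e^{N\psi(z)}|\le\varepsilon$ on $[-\rho,\rho]$. Then $\varepsilon\ge(\rho/2)^{C_1N}$.*

*Proof.* Assume $\varepsilon\le1$ and put $F=e^{N\psi}$. By (11), $|\psi(z)|\le2|z|^2$ for $|z|\le12$, and
$$F(0)=1,\qquad F(-3)\ge e^{2N},\qquad F(-6)\le e^N.\tag{12}$$
Since $|G(z)|\le G(\operatorname{Re}z)$, we have $|G-F|\le B:=3e^{2N}$ on the disc $|z|\le\rho$.

In either half of this disc, the harmonic measure of the semicircle at $z$ is $\frac2\pi\bigl|\arg\frac{\rho+z}{\rho-z}\bigr|$. This is less than $1/2$ when $|z|\le\rho/3$. The maximum principle for $\log|G-F|$ therefore gives $|G-F|\le\sqrt{\varepsilon B}$ for $|z|\le\rho/3$. By Cauchy's estimates, the Taylor coefficients of $G$ and $F$ at zero satisfy
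$$|g_j-f_j|\le\sqrt{\varepsilon B}\,(3/\rho)^j,\qquad|f_j|\le e^{288N}12^{-j}.$$

Let $J=\lceil420N\rceil$ and $P(w)=\sum_{i\le J}w^i/i!$. For $a,b\in\{0,-3\}$, put
$$S(a,b)=\int P(aw)P(bw)\,\sigma(dw)=\sum_{i,j\le J}\binom{i+j}{i}a^ib^jg_{i+j}.$$
The same sum with $f$ in place of $g$, taken over all $i$ and $j$, equals $F(a+b)$. Hence
$$|S(a,b)-F(a+b)|\le\sum_{j\le2J}6^j|g_j-f_j|+\sum_{j>J}6^j|f_j|\le2\sqrt{\varepsilon B}\,(18/\rho)^{2J}+\tfrac12 .$$

Suppose that the first term on the right were at most $1/2$. The Cauchy–Schwarz inequality $S(0,-3)^2\le S(0,0)\,S(-3,-3)$ and (12) would then give $(e^{2N}-1)^2\le2(e^N+1)$. This is false for $N\ge1$. Therefore $\varepsilon>(\rho/18)^{4J}/(16B)$, which implies the claim. $\square$

**Proposition 2.** *There are absolute constants $C$ and $\delta_0\in(0,1/2]$ such that, for one bin with $m\in[c,2c]$, any $c>0$ and any $0<\delta\le\delta_0$,*
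$$D^\pm(\delta)\ge\min(c,1)\,\delta^{\,C(1+\delta^3c)}.$$

*Proof.* First let $\delta^3c\ge1$. Fix $m=3c/2$ and $N=\delta^3m\ge1$. Take a transformation in either direction with error at most $\eta\in(0,1]$ on $[c,2c]$. Its input and output form a pair $(\nu,Y)$. Of the two variables
$$Y-2\sqrt m\qquad\text{and}\qquad-(\nu-m)/\sqrt m,$$
let $U$ be the one computed from the input and $X$ the one computed from the output.

*Tilting the input.* Let $u$ be real with $|u|\le\sqrt N$, and put $w=u/\sqrt m$, so that $|w|\le\delta^{3/2}$. Tilting the law of the input by $e^{uU}$ changes the parameter from $m$ to
$$m_u=me^{-w}\quad\text{for }D^+,\qquad\qquad m_u=m\{1+(1-\delta)w/2\}^2\quad\text{for }D^-.$$
For small $\delta_0$ we have $|m_u/m-1|\le2|w|$ and $m_u\in[c,2c]$. The transformation does not depend on the parameter, so for every bounded $\phi$,
$$E_m[e^{uU}\phi(X)]=E_m[e^{uU}]\ E_{m_u}[\phi(X)].\tag{13}$$

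Let $E^*$ denote expectation when the output has exactly its target law. The Poisson and normal moment generating functions give
$$E_m[e^{uU}]\ E^*_{m_u}[e^{uX}]=e^{m\Psi_\pm(w)},$$
where
$$\Psi_+(w)=e^{-w}-1+w+2w(e^{-w/2}-1)+\tfrac{1+\delta}2w^2,$$
$$\Psi_-(w)=\tfrac{1-\delta}2w^2+\bigl(1+\tfrac{1-\delta}2w\bigr)^2(e^{-w}-1)+w.$$
For complex $|w|\le1$, both functions have the expansion
$$\Psi_\pm(w)=\delta w^2/2+w^3/12+O(|w|^4+\delta^2|w|^3).$$
Thus $\psi(z)=\delta^{-3}\Psi_\pm(\delta z)$ satisfies (11) if $\delta_0$ is small enough.

*Truncating the output.* Under $E^*_{m_u}$ the mean of $X$ is $O(\sqrt N)$. Using $e^t-1-t\le t^2$ for $|t|\le1$ in the Poisson case, we obtain
$$E_me^{uU}\le e^{C_2N},\qquad E^*_{m_u}e^{2\sqrt N|X|}\le e^{C_2N}.$$
Define $R$ by $e^{R\sqrt N}=\eta^{-1/2}$, and take $\phi(X)=e^{uX}\mathbf 1_{\{|X|\le R\}}$. Then
$$|E_{m_u}\phi(X)-E^*_{m_u}e^{uX}|\le\eta\, e^{R\sqrt N}+e^{-R\sqrt N}e^{C_2N}\le2\sqrt\eta\,e^{C_2N}.\tag{14}$$

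Let $\sigma$ be the law of $\delta\sqrt m\,(U+X)$ under $m$, restricted to the event $\{|X|\le R\}$. Put $u=\delta\sqrt m\,z$. By (13) and (14), Lemma 1 applies with $\rho=\sqrt\delta$ and $\varepsilon=2\sqrt\eta\,e^{2C_2N}$. It gives $\eta\ge\delta^{C_3N}$, as required.

*Small means.* Now let $\delta^3c<1$ and $\ell=\lceil1/(\delta^3c)\rceil$, so that $1\le\delta^3\ell c\le2$. In both the Poisson and the normal model, one bin with mean $\ell m$ is equivalent to $\ell$ independent bins with mean $m$, because their sum is sufficient. A transformation with error $\eta$ on $[c,2c]$ therefore yields one with error at most $\ell\eta$ on $[\ell c,2\ell c]$. By the first part,
$$\eta\ge\delta^{3C_3}/\ell\ge c\,\delta^{3C_3+3}/2.\qquad\square$$

### 4.2 Many bins

A transformation of the table need not act on each bin separately. The next proposition shows that mixing the bins cannot prevent their errors from accumulating.

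**Proposition 3.** *Let $\mathcal E_k$ and $\mathcal F_k$ be dominated experiments on Polish spaces with parameter set $\mathcal M_k$, and let $\eta_k=d(\mathcal E_k,\mathcal F_k)>0$. For the product experiments, with parameter set $\prod_k\mathcal M_k$,*
$$d(\mathcal E,\mathcal F)\ge\max\Bigl\{\max_k\eta_k,\ \ 1-3\exp\Bigl(-\frac1{18}\sum_k\eta_k^2\Bigr)\Bigr\}.$$

*Proof.* The first bound follows by fixing all the parameters but one.

For the second, apply the randomization criterion in each coordinate. It provides a prior and a loss $L_k\in[0,1]$ whose Bayes risks satisfy
$$g_k:=R_k^{\mathcal E}-R_k^{\mathcal F}\ge\eta_k/2.$$
Put $V=\sum_kg_k^2$ and use the product prior. Call a vector of actions $(a_k)$ successful if
$$\sum_kg_kL_k(m_k,a_k)\le\sum_kg_kR_k^{\mathcal F}+V/3.\tag{15}$$
In $\mathcal F$, the coordinatewise Bayes rule fails with probability at most $e^{-2V/9}$, by Hoeffding's inequality.

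Now take any rule in $\mathcal E$. Given the data and the actions, the $m_k$ are independent. The conditional mean of the left side of (15) is at least $\sum_kg_k\rho_k$, where $\rho_k$ is the smallest posterior risk in coordinate $k$.

The $\rho_k$ are independent, lie in $[0,1]$, and have means $R_k^{\mathcal E}$. Hence, except with probability $e^{-2V/9}$,
$$\sum_kg_k\rho_k\ge\sum_kg_kR_k^{\mathcal F}+2V/3.$$
On this event, Hoeffding's inequality bounds the conditional probability of success by $e^{-2V/9}$.

The best probabilities of success in the two experiments thus differ by at least $1-3e^{-2V/9}$. Since $V\ge\frac14\sum_k\eta_k^2$, the result follows. $\square$

## 5. When grouped data are Gaussian

### 5.1 The empty boxes criterion

Put
$$Z_K(t)=\sum_{k=1}^Ke^{-tc_k}.$$
For $t\le1$, this is the largest expected number of empty bins when each event is retained with probability $t$. It tends to zero exactly when, uniformly over $\mathcal M$, the probability that some bin is then empty tends to zero.

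**Theorem 1.** *Under (1), with $c_k\ge c_0>0$, the following statements are equivalent.*

1. *$Z_K(t)\to0$ for every $t>0$.*
2. *$D^+(\delta_K)\to0$ for some sequence $\delta_K\to0$.*
3. *$D^-(\delta_K)\to0$ for some sequence $\delta_K\to0$.*

*When all $c_k$ equal $c$, they hold if and only if $c/\log K\to\infty$.*

*Proof.* By Proposition 1, $D^\pm(\delta)\le(2/\delta)Z_K(\gamma(\delta))$. Under statement 1, this tends to zero for each fixed $\delta$. It therefore also tends to zero along a sufficiently slow sequence $\delta_K\to0$.

Conversely, assume statement 2 or 3. Given $t>0$, fix $\delta\le\delta_0$ such that $2C\delta^3\log(1/\delta)\le t/2$. By monotonicity, the corresponding deficiency at this $\delta$ tends to zero. By Proposition 2, the deficiencies of the single bins satisfy
$$\eta_k^2\ge\min(c_0,1)^2\,\delta^{2C}\,e^{-tc_k/2}.\tag{16}$$
The first bound in Proposition 3 now forces $\min_kc_k\to\infty$. The second forces $Z_K(t/2)$ to stay bounded. Therefore
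$$Z_K(t)\le e^{-t\min_kc_k/2}\,Z_K(t/2)\to0.\qquad\square$$

The same bounds locate the fraction of the sample that has to be given up.

**Corollary 1.** *Let all $c_k$ equal $c\ge c_0$, and put $\omega=c/\log K$.*

*(i) If $\omega\le A$, there is $\delta>0$, depending only on $A$, for which $D^\pm(\delta)\to1$.*

*(ii) If $\omega\to\infty$ and $c=K^{o(1)}$, then, with $C$ as in Proposition 2,*
$$D^\pm\bigl((3/\omega)^{1/3}\bigr)\to0,\qquad D^\pm\bigl((C\omega\log\omega)^{-1/3}\bigr)\to1.$$

*Proof.* For (i), use (16) with $t=1/A$, together with Proposition 3.

For the first part of (ii), the bounds (3) and (4) give an error of at most $2/(\delta K)\to0$. For the second, $\log(1/\delta)\sim\frac13\log\omega=o(\log K)$. Proposition 2 then gives $\eta_k\ge K^{-1/3+o(1)}$, so that $\sum_k\eta_k^2\to\infty$. $\square$

In the range of (ii), the price is therefore $(\log K/c)^{1/3+o(1)}$. Some price is unavoidable there: by monotonicity, $D^\pm(0)\to1$.

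### 5.2 The multinomial scheme

**Corollary 2.** *Let $T\ge K\to\infty$. Consider a multinomial sample of size $T$ whose cell probabilities satisfy $1/(2K)\le\pi_k\le2/K$ and are otherwise unknown. Define $\mathcal G_v$ with $m_k=T\pi_k$. With the multinomial experiment in place of $\mathcal P$, each of statements 2 and 3 of Theorem 1 holds if and only if $T/(K\log K)\to\infty$.*

*Proof.* Fix $\delta\in(0,1/3)$. By discarding events at random, the multinomial sample yields Poisson frequencies with means $T\pi_k/(1+\delta)$. In the same way, it can be obtained from Poisson frequencies with means $(1+\delta)T\pi_k$. Each construction fails only when a Poisson total falls on the wrong side of $T$. This has probability tending to zero, uniformly in $\pi$.

Note also that $N(2\sqrt{am},v)$ is a rescaling of $N(2\sqrt m,v/a)$.

If $T/(K\log K)\to\infty$, Proposition 1 now takes the multinomial experiment to $\mathcal G_{(1+\delta)^2}$. It also takes $\mathcal G_{(1-\delta)/(1+\delta)}$ to the multinomial experiment. Both errors vanish, and we let $\delta\to0$ slowly.

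Conversely, suppose that one of the two statements holds while $T\le AK\log K$ along a subsequence. By the same constructions, the corresponding Poisson deficiency $D^\pm(3\delta)$ tends to zero over the means $aT\pi$, where $a=(1+\delta)^{\pm1}$.

Let the first $K_1=\lfloor K^{1/3}\rfloor$ probabilities range freely over $[2/(3K),4/(3K)]$, and take the others equal to each other. The latter are then $K^{-1}\{1+O(K_1/K)\}$. In both models, the law of these remaining cells is within squared Hellinger distance $O(TK_1^2/K^2)\to0$ of a law free of $\pi$.

The deficiency therefore tends to zero for the first $K_1$ cells alone. Their means fill $[c,2c]^{K_1}$, where $1/3\le c\le5A\log K_1$ for large $K$. For small $\delta$, this contradicts Corollary 1(i). $\square$

## 6. In the sparse regime the price is one half of the sample

The transformation $Q_\delta$ has a familiar endpoint at $\delta=1$. A noncentral $\chi^2$ variable is a Poisson mixture of central ones. Hence, if $\nu\sim\mathrm{Poi}(m)$ and we draw a $\chi^2$ variable with $2\nu+1$ degrees of freedom, then
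$$\sqrt{2\chi^2_{2\nu+1}}\ \sim\ |N(2\sqrt m,2)|\qquad\text{for every }m\ge0.\tag{17}$$
Thus $d(\mathcal P,|\mathcal G_2|)=0$, however small the frequencies are. This classical identity halves the effective sample size. The next theorem shows that nothing better is possible while empty bins are plentiful.

**Theorem 2.** *Assume (1), with $c_k\ge c_0>0$.*

*(i) If $Z_K(t)\to\infty$ for every $0<t<1$, then $d(\mathcal P,|\mathcal G_v|)\to1$ for every fixed $v<2$.*

*(ii) If $Z_K(t)\to0$ for some $t<1$, then $d(\mathcal P,|\mathcal G_v|)\to0$ for some $v<2$.*

*(iii) If all $c_k$ equal a fixed $c$, the absolute values cannot be removed: $d(\mathcal P,\mathcal G_v)\to1$ for every fixed $v>0$.*

*For a common bound $c$, case (i) holds when $\limsup c/\log K\le1$, and case (ii) when $\liminf c/\log K>1$.*

*Proof.* (i) Let each $m_k$ be $c_k$ or $c_k+c_0$, independently and with equal probabilities. Call the bin *low* in the first case. Given a frequency $n$, the posterior odds that the bin is low are
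$$e^{c_0}\Bigl(\frac{c_k}{c_k+c_0}\Bigr)^n\le e^{c_0}.$$
Given an observation $y$ from $|\mathcal G_v|$, they are, by (2),
$$e^{2c_0/v}\,\frac{\cosh(2y\sqrt{c_k}/v)}{\cosh(2y\sqrt{c_k+c_0}/v)}\ \ge\ \exp\Bigl\{\frac{c_0}v\Bigl(2-\frac y{\sqrt{c_k}}\Bigr)\Bigr\}.$$
Here we used $\cosh a/\cosh b\ge e^{a-b}$ for $0\le a\le b$, and $\sqrt{c_k+c_0}-\sqrt{c_k}\le c_0/(2\sqrt{c_k})$.

Since $v<2$, we can choose $v<s_1<s_2<\sqrt{2v}$. Flag bin $k$ if $|Y_k|\le(2-s_1)\sqrt{c_k}$. A flagged bin has odds at least $e^{c_0s_1/v}>e^{c_0}$ of being low.

A low bin is flagged whenever $Y_k$ lies between $(2-s_2)\sqrt{c_k}$ and $(2-s_1)\sqrt{c_k}$. So bin $k$ is flagged with probability at least
$$\frac{(s_2-s_1)\sqrt{c_0}}{2\sqrt{2\pi v}}\ \exp\Bigl(-\frac{s_2^2}{2v}\,c_k\Bigr).$$
As $s_2^2/(2v)<1$, the expected number of flags tends to infinity. Let $J$ be the integer part of half this number. By Chebyshev's inequality, at least $J$ bins are flagged with probability tending to one.

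Choose $\alpha\in(0,1)$ with $e^{c_0}<\alpha/(1-\alpha)<e^{c_0s_1/v}$. Consider the task of naming $J$ bins, at least $\alpha J$ of which are low. In both experiments, the $m_k$ are independent given the data, so Hoeffding's inequality applies conditionally. Naming flagged bins succeeds in $|\mathcal G_v|$ with probability tending to one. The best rule in $\mathcal P$ succeeds with probability tending to zero. This proves (i).

(ii) By (3), we can choose $\delta<1$ with $\gamma(\delta)\ge t$. Now apply Proposition 1.

(iii) By Proposition 3, it is enough to show that the deficiency for one bin is positive. Suppose that it is zero, and consider the event $\{Y\le0\}$. By compactness of $[0,1]^{\mathbb N}$, some $\phi:\mathbb N\to[0,1]$ would satisfy
$$\sum_n\phi(n)\,p(n\mid a^2)=\Phi(-2a/\sqrt v)\qquad\text{for }\sqrt c\le a\le\sqrt{2c},$$
where $\Phi$ is the standard normal distribution function. Both sides are entire in $a$. The left side is even and the right side is not, which is a contradiction. $\square$

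Suppose now that $c/\log K\to A$, with $c\ge c_0$. The infimum of the fixed variances $v$ for which $d(\mathcal P,|\mathcal G_v|)\to0$ is as follows.

| Limit of $c/\log K$ | Smallest attainable variance |
|---|---|
| $0\le A\le1$ | exactly $2$ |
| $1<A<\infty$ | strictly between $1$ and $2$ |
| $A=\infty$ | at most $1$, so no fixed fraction of the sample is lost |

The first row follows from (17) and Theorem 2(i), and the last from Proposition 1. The middle row combines Theorem 2(ii) with Corollary 1(i). In that range, and for $v\le2$, taking absolute values changes the joint law by at most $Ke^{-c}\to0$.

## 7. Goodness-of-fit with any number of parameters

Let $\{m_\theta\}$ be any model for the means. After applying $Q_\delta$, testing this model becomes testing the Gaussian regression
$$Y_k=2\sqrt{m_{\theta,k}}+\sqrt{1+\delta}\,\varepsilon_k,\qquad\varepsilon_k\ \text{independent }N(0,1).$$
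By Proposition 1, every test for this regression keeps its rejection probability to within (4), at every null and alternative vector of means. The bound does not involve the model or the dimension of $\theta$.

***Example I.*** Let $2\sqrt{m_\theta}=X\theta$, where the design matrix $X$ has rank $p<K$. Let the rows of $U$ be an orthonormal basis of the orthogonal complement of its columns. Under the model, the law of $UY/\sqrt{1+\delta}$ is within (4) of that of $K-p$ independent standard normal variables. All statistics based on this vector, including functionals of its partial sums, are distribution-free to that accuracy. This is a finite-sample counterpart of the unitary transformations of Khmaladze (2016), and it needs no further condition on $X$.

When $X$ has more columns than rows, the transformed data follow a high-dimensional Gaussian linear model to the same accuracy. Tests such as those of Shah and Bühlmann (2018) then apply under their own assumptions on the design and on sparsity.

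For a sense of scale, take $K=10^6$, means of at least $4000$, and $\delta=0.2$. Then (4) is below $0.004$, although $K/c=250$.

***Example II.*** Consider the sparse regime of Algeri and Khmaladze (2024). Events are spread over a compact region according to a distribution $\Lambda$, whose density is bounded away from zero. A converging contiguous alternative multiplies the intensity by $1+h_T/\sqrt T$, where $h_T\to h$ in $L_2(\Lambda)$.

Merge neighbouring bins into groups $B_j$ of vanishing diameter, whose null means $M_j=T\Lambda(B_j)$ satisfy $\min_jM_j/\log K\to\infty$. Let $\bar h_j$ be the $\Lambda$-average of $h_T$ over $B_j$. Then
$$|\bar h_j|/\sqrt T\le\|h_T\|/\sqrt{M_j}\to0$$
uniformly in $j$. Hence, for a suitable $\delta\to0$, the error (4) vanishes under both hypotheses. The squared length of the resulting Gaussian shift is
$$\frac4{1+\delta}\sum_jM_j\Bigl(\sqrt{1+\bar h_j/\sqrt T}-1\Bigr)^2=\{1+o(1)\}\sum_j\Lambda(B_j)\,\bar h_j^2\ \longrightarrow\ \|h\|^2 .$$
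This is the limiting information in the original data. Against these alternatives, groups of slightly more than logarithmic size thus give Gaussian data with no loss in the best attainable limiting power.

## 8. Summary of the main results and final remarks

For Poisson frequencies with unrestricted means bounded away from zero, the reach of the Gaussian theory is determined by empty boxes. The frequencies and the normal observations with means $2\sqrt{m_k}$ can be exchanged at a vanishing price exactly when no fixed fraction of the sample is likely to leave a bin empty (Theorem 1). The exchange is explicit and has a finite-sample error bound (Proposition 1). While empty bins are plentiful, absolute values of such observations cost exactly half of the sample (Theorem 2).

The lower bounds concern means that vary freely in a box. Smooth or parametric families can be easier, as Example II illustrates. The transformations are necessarily randomized, since discrete data cannot otherwise come close to a continuous law in total variation.

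Two quantitative questions are left open. The bounds in Corollary 1(ii) differ by a factor of order $\log^{1/3}(c/\log K)$. Also, the exact price is not determined when $c/\log K$ tends to a finite limit larger than one.
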